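\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array,natbib,microtype}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\title{\bfseries The Price of a Public Forecast\\[.3em]\large Sharp Bounds for a Committed Rebalance with Optional Liquidity Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A better public forecast can raise the bill of an institution that must complete a trade, because it changes which suppliers bring inventory. Qureshi (2026) established this in a risk-neutral quantity game and showed that information is always beneficial exactly when an equilibrium cost function is concave. We determine how large the loss can be in that game and which activation-cost laws exclude it. For a scalar target, the worst ratio of refined to coarse expenditure, over all priors, refinements, and cost laws, reduces to a problem in three real variables. It is finite if and only if an index of impact carryover is below one. With a continuum of suppliers, its supremum is $27/25$ over the environments in which inventory always helps the institution. It is $(6+2\sqrt2)/7$ over a class containing all admissible uniform-schedule and permanent-impact technologies. A cost law $F$ makes information beneficial in all helpful environments if and only if $x^2F(x^2)$ is convex. In the continuum, it does so in all environments if and only if $\sqrt g\,F(g)$ is also concave. For the symmetric equilibrium with $N$ suppliers and helpful inventory, we find the sharp constant at every $N$, beginning with $\sqrt{3/2}$ at $N=2$. The continuum bounds extend to isotropic portfolios, but no uniform bound holds for two assets with unequal technologies.
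\end{abstract}
\noindent\textbf{Keywords:} value of information, execution cost, endogenous entry, worst-case bounds, Blackwell order.

\noindent\textbf{Mathematics Subject Classification (2020):} 91G15, 91A27.

\section{Introduction}\label{sec:intro}
A fund with a mandated order gains from a forecast of that order, since it can trade part of it early. When the forecast is public, it also tells potential suppliers whether carrying inventory into the event is worth a fixed cost. \citet{Qureshi2026} shows that the second effect can dominate. The information characterization in that paper (its Theorem~3) says that all refinements are beneficial, under all priors, if and only if a posterior-mean cost function $\psi$ is concave. Concavity fails in four principal examples, where the bill rises by between $0.03\%$ and $5.4\%$.

The characterization leaves two matters open. It gives the sign of the effect without a sharp limit on its size. It is also stated through $\psi$, which depends on the solution of an entry equation and on an activation-cost law that price data do not identify. We give sharp bounds that hold for every such law, and we find the laws under which no loss occurs.

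An example conveys the main constant. Suppose that the institution does not pretrade and pays $D(D-m)$ for a target $D$ when suppliers bring inventory $m$. Let $D$ be $18$ with probability $11/15$ and $33$ otherwise, so that its mean is $22$. One cohort of suppliers just breaks even at an expected price of $18$. Without information the whole cohort enters and brings $4$ units, and the expected bill is $440$. If $D$ is revealed, the cohort stays out in the low state and brings $6$ units in the high state. The expected bill becomes $475.2$, which is eight percent higher. This economy is a limit of admissible ones. We prove that, with a continuum of suppliers and helpful inventory, no prior, signal, cost law, or technology does worse.

Our results fall into three groups. The target is scalar except where portfolios are mentioned.

\paragraph{C1. The exact price of information.}
Theorem~\ref{thm:exact} gives the worst ratio of refined to coarse expenditure in each execution environment. Binary targets and three cost cohorts suffice to approach it. The ratio is finite exactly when a carryover index $\vartheta$ is below one. For a continuum of suppliers, Theorem~\ref{thm:sharp} shows that its supremum over environments with $\vartheta\leq\theta<1$ is
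\[
 \max\left\{\frac{27}{25},\ 1+\frac{\theta}{1-\theta+2\sqrt{1-\theta}}\right\}.
\]
The first entry comes from the withdrawal of helpful inventory and the second from the arrival of costly inventory.

\paragraph{C2. Cost laws that exclude harm.}
Theorem~\ref{thm:laws} turns concavity of $\psi$ across environments into necessary and sufficient conditions on the cost law alone. One convexity condition governs all helpful environments. In the continuum, one further concavity condition governs all admissible environments. No density is assumed.

\paragraph{C3. Portfolios and strategic size.}
The continuum ratio is unchanged for isotropic portfolios of any dimension. It has no uniform bound for two assets with unequal technologies, whatever the cost law, even when inventory is helpful in each asset. Theorem~\ref{thm:finite} gives the sharp helpful-inventory constant for the symmetric equilibrium at each finite population size.

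Section~\ref{sec:literature} places these results in the literature. Sections~\ref{sec:model} and~\ref{sec:eq} recall the game and its equilibrium. Section~\ref{sec:information} proves the scalar results, and Sections~\ref{sec:portfolio} and~\ref{sec:finite} treat portfolios and finite populations. Section~\ref{sec:numerical} reports magnitudes. Two calculations are deferred to the appendix.

\section{Economic setting and related literature}\label{sec:literature}
\subsection{Anticipated orders and entry}
\citet{AdmatiPfleiderer1991} study how announcing a liquidity trade coordinates its counterparties. The game used here is due to \citet{Qureshi2026}, who is motivated by daily-reset funds. We take from that paper the equilibria, the posterior-mean representation of cost, and the curvature identity for $\psi$. The two harmful mechanisms, the use of separated cost cohorts, and multiplicative smoothing of costs also originate there. With optional entry, that paper proves global concavity for exponential costs at one parameter point. \citet{QureshiBlanchet2026} bound a different loss, namely what one trader forgoes by using a wrong forecast when participation is fixed.

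\subsection{The sign and size of information effects}
\citet{Schlee1996} shows that public information can hurt a monopolist's customers, and \citet{EinyEtAl2003} sign its value in Cournot duopoly. \citet{Kuwahara2026} and \citet{FarboodiEtAl2025} give exact demand-side conditions for surplus to be monotone in the order of \citet{Blackwell1953}. Theorem~\ref{thm:laws} is a result of the same kind for entry costs.

Measuring a paradox by its worst-case ratio is also an established idea. \citet{HarksFalkenhausen2013} do so for price shocks in multimarket oligopoly, and \citet{NachbarXu2020} bound ratios between classes of signaling schemes. We borrow the term \emph{price of information} from \citet{BasarZhu2011}, who compare information structures in differential games. Our passage from arbitrary signals to binary ones is the supporting-line argument of persuasion theory \citep{KamenicaGentzkow2011,DworczakMartini2019}. The new steps are to identify the least favorable supply response and to optimize over execution technologies. Table~\ref{tab:position} summarizes the closest comparisons.

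\begin{table}[htbp]\centering\footnotesize
\caption{Closest earlier results.}\label{tab:position}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.2\textwidth}>{\raggedright\arraybackslash}p{.36\textwidth}>{\raggedright\arraybackslash}p{.38\textwidth}@{}}\toprule
Reference & Earlier result & Result here\\\midrule
Qureshi (2026), Theorems 3 and 4 & Harm is possible exactly when $\psi$ is not concave. Local expansions hold at entry boundaries. & The largest proportional harm in each environment, and sharp constants across environments.\\[.4em]
Qureshi (2026), Internet Appendix & Exponential costs make $\psi$ concave in one environment. & All cost laws that make $\psi$ concave in every helpful environment, or in every continuum environment.\\[.4em]
Kuwahara (2026); Farboodi et al.\ (2025) & Exact demand conditions for monotone surplus under monopoly pricing. & Exact conditions on fixed entry costs in a quantity game.\\\bottomrule
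\end{tabular}
\end{table}

\section{A game with optional inventory and terminal completion}\label{sec:model}
An institution must acquire $D$ units by a terminal auction. All agents are risk neutral and first observe public information $\cH$, with posterior mean $M=\E[D\mid\cH]$. We write $\mu$ for a value of $M$. The institution chooses a pretrade $z$. Simultaneously, each member of a unit mass of suppliers learns a private activation cost and either stays out or pays that cost and buys a signed quantity $q$. Aggregate supplier inventory is $m$.

Pre-event trades pay $K(z+m)$ per unit. The institution pays a further $\eta_0z^2/2$, and an entrant pays $\eta q^2/2$. At the auction the institution buys $D-z$ and the suppliers sell their inventory, all at the price $H(z+m)+\lambda(D-z-m)$. In the finite version there are $N\geq2$ suppliers with independent costs, and each supplier's position and charges are scaled by $1/N$. We write $N=\infty$ for the continuum. For finite $N$, equilibrium always means the symmetric Bayesian equilibrium, and $m$ denotes expected inventory.

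\begin{assumption}\label{ass:main}
The \emph{environment} $\cE=(\lambda,K,H,\eta_0,\eta)$ has $0\leq H<\lambda$, $K\geq0$, and $\eta_0,\eta>0$. The \emph{cost law} $F$ is a continuous distribution function with $F(0)=0$. Activation costs are independent of the target and the signals taken together, and $\E D^2<\infty$.
\end{assumption}

This is the standing assumption of \citet{Qureshi2026}, and we maintain it throughout. In that paper $K=\int_0^1\phi I$ and $H=I(1)$, where $\phi$ is a trading schedule of unit mass, $\dot I=-\rho I+\kappa\phi$, and $I(0)=0$. We treat $K$ and $H$ as coefficients. Permanent impact ($\rho=0$) gives $K=H/2$. A uniform schedule makes $I$ concave and so gives $K\geq H/2$ at every decay rate.

Put
\begin{gather*}
 r=\lambda-H,\qquad b=r+K,\qquad d=\lambda+r,\qquad A=\eta_0+2b,\\
 s=\lambda-\frac{bd}{A},\qquad c=b-\frac{b^2}{A},\qquad
 e=\frac{bd}{A}-r=\frac{Hb-r\eta_0}{A},\qquad k=\frac{b^2}{2A},
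\end{gather*}
and let $\eta_N=\eta+2b/N$ and $c_N=c-b/N$. Both $s=(\lambda\eta_0+bH)/A$ and $c_N\geq b\eta_0/(2A)$ are positive. Given $\cH$, the institution's expected payment is
\begin{equation}
 \tfrac12Az^2-(d\mu-bm)z-r\mu m+\lambda\E[D^2\mid\cH].\label{eq:cash}
\end{equation}
An entrant's normalized gross profit is $q\{\lambda\mu-bz-b(1-1/N)m\}-\eta_Nq^2/2$.

\section{Equilibrium and the unit bill}\label{sec:eq}
The first-order conditions for these two objectives give the following result.

\begin{proposition}[Equilibrium; Qureshi, 2026, Theorems 1, 3, and 10]\label{prop:eq}
For $2\leq N\leq\infty$ and each $\mu$, the equilibrium is the unique solution of
\begin{equation}
 a=F(\eta_Nq^2/2),\qquad m=aq,\qquad \eta_Nq+c_Nm=s\mu,\qquad z=(d\mu-bm)/A,\label{eq:equilibrium}
\end{equation}
where $a$ is the participation rate. Expected institutional expenditure is
\[
 \cC(\cH)=\lambda\E D^2+\E\psi(M),\qquad \psi(\mu)=-r\mu m-\frac{(d\mu-bm)^2}{2A}.
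\]
\end{proposition}

For $\mu\neq0$, define the \emph{supply ratio} $t(\mu)=m/\mu=as/(\eta_N+c_Na)$. It is even in $\mu$ and increasing in $a$. Also define
\[
 \bar t=\frac{s}{\eta_N+c_N},\qquad T=\frac{s}{c_N},\qquad T_\infty=\frac sc,
 \qquad\text{so that}\qquad 0\leq t(\mu)\leq\bar t<T_\infty\leq T.
\]
The bill for a known unit target at supply ratio $t$ is the strictly concave quadratic
\[
 w(t)=\lambda-rt-\frac{(d-bt)^2}{2A}=w(0)+et-kt^2.
\]
Let $W(\mu)=\lambda\mu^2+\psi(\mu)$, so that $W(0)=0$ and $W(\mu)=\mu^2w(t(\mu))$ otherwise. Then
\begin{equation}
 \cC(\cH)=\lambda\E(D-M)^2+\E W(M).\label{eq:bill}
\end{equation}
We call an environment \emph{helpful} if $e\leq0$, which means that $w$ decreases on $[0,\infty)$. Every environment with $H=0$ is helpful. The \emph{carryover index} is
\[
 \vartheta=\frac{H^2}{2\lambda(\eta_0+2K)}.
\]
It compares the displacement that reaches the auction with the cost of creating it.

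\begin{lemma}[Shape of the unit bill]\label{lem:shape}
On $[0,T_\infty]$ we have $d-bt>0$ and $w(t)<\lambda$. Moreover,
\[
 w(0)=(1-\vartheta)\frac{\lambda(\eta_0+2K)}{A},\qquad w(T_\infty)>0,\qquad w'(T_\infty)<0,\qquad eT_\infty\leq\frac{H^2}{A}.
\]
If $\vartheta<1$, then $w>0$ on $[0,T_\infty]$. Every helpful environment has $\vartheta<1$.
\end{lemma}
\begin{proof}
The definitions give $dc-bs=br$ and $c=b(\eta_0+b)/A$. Hence $d-bT_\infty=rA/(\eta_0+b)>0$, which proves the first sentence. They also give $T_\infty=\lambda/b-r/(\eta_0+b)$, so
\[
 w'(T_\infty)=-\frac{r\eta_0}{\eta_0+b},\qquad
 w(T_\infty)=\frac{\lambda K}{b}+\frac{r^2\eta_0}{2(\eta_0+b)^2}.
\]
The value of $w(0)$ follows from $2A\lambda-d^2=2\lambda(\eta_0+2K)-H^2$. Next, $s=H-e$ and $e\leq Hb/A\leq H/2$. Since $x(H-x)$ increases for $x\leq H/2$, we obtain $es\leq(Hb/A)(H-Hb/A)=cH^2/A$. If $\vartheta<1$, the concave function $w$ is positive at both ends of $[0,T_\infty]$. If $e\leq0$, then $w(0)>w(T_\infty)>0$.
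\end{proof}

\section{The price of information}\label{sec:information}
A refinement is a pair $\cH_0\subseteq\cH_1$ under one target law, with posterior means $M_0,M_1$. Any Blackwell-ordered pair of experiments can be represented in this way. Define
\[
 \Gamma_N(\cE)=\sup\frac{\cC(\cH_1)}{\cC(\cH_0)},
\]
where the supremum runs over all cost laws, target laws, and refinements with $\cC(\cH_0)>0$. When $\vartheta<1$, the last restriction excludes only $D=0$.

\subsection{The least favorable supply response}
Let $t^*$ maximize $w$ on $[0,\bar t]$. For $\tau\in[0,\bar t]$ and $x>0$, put
\[
 t_\tau(x)=\operatorname{median}\left\{\tau,\ t^*,\ T-\frac{T-\tau}{x}\right\},\qquad
 W_\tau(x)=x^2w(t_\tau(x)),\qquad W_\tau(0)=0.
\]
Here $\tau$ is the supply ratio at a coarse forecast, and $x$ is the size of the revised forecast relative to the coarse one.

\begin{lemma}[Three cohorts are least favorable]\label{lem:envelope}
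Fix an environment, $2\leq N\leq\infty$, $\mu_0\neq0$, and $\tau\in[0,\bar t]$.
\begin{enumerate}
\item[(i)] Every cost law with $t(\mu_0)=\tau$ satisfies $W(\mu)\leq\mu_0^2W_\tau(|\mu/\mu_0|)$ for all $\mu$.
\item[(ii)] There is a sequence of cost laws, each a mixture of at most three lognormal laws, along which $W(\mu)\to\mu_0^2W_\tau(|\mu/\mu_0|)$ for all $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
By evenness take $\mu,\mu_0>0$. Write $x=\mu/\mu_0$ and $\tau_x=T-(T-\tau)/x$.

(i) By \eqref{eq:equilibrium}, $q$ increases with $\mu$. Hence both $t(\mu)$ and $\mu\{T-t(\mu)\}=\eta_Nq/c_N$ are nondecreasing. Comparing their values at $\mu$ and $\mu_0$ shows that $t(\mu)$ lies in the segment joining $\tau$ to $\tau_x$. The point of that segment closest to $t^*$ is $t_\tau(x)$, which therefore lies between $t(\mu)$ and $t^*$. Concavity gives $w(t_\tau(x))\geq\min\{w(t(\mu)),w(t^*)\}=w(t(\mu))$.

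(ii) Let $t_-\leq t_+$ be the numbers $\tau,t^*$ in increasing order, and let $a_-\leq a_+$ be the participation rates that produce these ratios. Put $g_0=c_N^2\mu_0^2(T-\tau)^2/(2\eta_N)$. Let $F_j$ give weights $a_-$, $a_+-a_-$, and $1-a_+$ to lognormal laws with medians $1/j$, $g_0$, and $j$, each with log standard deviation $1/j$.

If $t_j$ is the supply ratio at $\mu$ under $F_j$, the entry cutoff $\eta_Nq^2/2$ equals $g_0x^2(T-t_j)^2/(T-\tau)^2$. These cutoffs stay in a compact subset of $(0,\infty)$. In the limit the first cohort therefore enters and the third does not, so every limit point $t'$ of $(t_j)$ lies in $[t_-,t_+]$. If $t'>\tau_x$, the limiting cutoff is below $g_0$ and $t'=t_-$. If $t'<\tau_x$, it is above $g_0$ and $t'=t_+$. Thus $t'$ is the projection of $\tau_x$ onto $[t_-,t_+]$, which is $t_\tau(x)$.
\end{proof}

One sequence of laws approaches the bound at all forecasts simultaneously. The lemma therefore also settles a fixed-prior question. For a target with mean $\mu_0\neq0$ and any given signal, \eqref{eq:bill} and dominated convergence show that the supremum over $F$ of the cost change from no information is
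\[
 \mu_0^2\sup_{0\leq\tau\leq\bar t}\{\E W_\tau(|M/\mu_0|)-w(\tau)\}-\lambda\operatorname{Var}M.
\]

\subsection{The worst case in a given environment}
\begin{theorem}[Exact price of information]\label{thm:exact}
Under Assumption~\ref{ass:main}, let $2\leq N\leq\infty$. If $\vartheta\geq1$, then $\Gamma_N(\cE)=\infty$. If $\vartheta<1$, then $\Gamma_N(\cE)$ is finite and equals the supremum of
\begin{equation}
 \cR(\tau,v,h)=\frac{hW_\tau(1-v)+vW_\tau(1+h)}{(h+v)\{w(\tau)+\lambda vh\}}
 \qquad\text{over }0\leq\tau\leq\bar t,\quad 0<v\leq1,\quad h>0.\label{eq:ratio}
\end{equation}
\end{theorem}
\begin{proof}
Suppose first that $\vartheta<1$, and call this supremum $\Gamma$. Letting $v\downarrow0$ gives $\Gamma\geq1$. The identity
\begin{equation}
 h(1-v)^2+v(1+h)^2=(h+v)(1+vh)\label{eq:moment}
\end{equation}
and Lemma~\ref{lem:shape} give $\Gamma\leq\lambda/\min_{[0,\bar t]}w<\infty$.

Let $D$ equal $1-v$ with probability $h/(h+v)$ and $1+h$ otherwise. Its mean is $1$ and its variance is $vh$. Compare revelation with no information along the laws of Lemma~\ref{lem:envelope}(ii), with $\mu_0=1$. By \eqref{eq:bill}, the ratio of bills tends to $\cR(\tau,v,h)$. Hence $\Gamma_N(\cE)\geq\Gamma$.

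For the reverse inequality, fix a cost law and $\mu_0\neq0$, and set $\tau=t(\mu_0)$. For $x\geq0$ let
\[
 \chi(x)=W_\tau(x)-\Gamma\{w(\tau)+\lambda(x-1)^2\}.
\]
The inequality $\cR\leq\Gamma$ says that $\chi(1+h)/h\leq-\chi(1-v)/v$. Also $\chi(1)\leq0$. With $\ell=\sup_{h>0}\chi(1+h)/h$, it follows that
\[
 \chi(x)\leq\ell(x-1)\quad(x\geq0),\qquad \ell\leq-\chi(0)\leq2\Gamma\lambda.
\]
Take $x=|\mu/\mu_0|$, multiply by $\mu_0^2$, and apply Lemma~\ref{lem:envelope}(i). After rearrangement,
\begin{equation}
 W(\mu)\leq\Gamma\{W(\mu_0)+\lambda|\mu-\mu_0|^2\}+\ell\mu_0(\mu-\mu_0)
 -(2\Gamma\lambda-\ell)(|\mu||\mu_0|-\mu\mu_0).\label{eq:support}
\end{equation}
The last product is nonnegative and may be dropped. Thus every square-integrable $X$ with mean $\mu_0$ satisfies
\[
 \E W(X)\leq\Gamma\{W(\mu_0)+\lambda\E(X-\mu_0)^2\}.
\]
This also holds for $\mu_0=0$, since $W(\mu)\leq\lambda\mu^2$. Apply it to the conditional law of $M_1$ given $M_0$ and take expectations. Now add $\lambda\E(D-M_1)^2\leq\Gamma\lambda\E(D-M_1)^2$. Since $D-M_1$ and $M_1-M_0$ are orthogonal, \eqref{eq:bill} gives $\cC(\cH_1)\leq\Gamma\cC(\cH_0)$.

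Finally, let $\vartheta\geq1$. Lemma~\ref{lem:shape} gives $w(0)\leq0$ and $e>0$, so $t^*>0$. Take $D=1+\epsilon B_1+\sigma B_2$, where $B_1,B_2$ are independent symmetric signs and $\lambda\sigma^2=-w(0)$. Compare revelation of $B_1$ with no information along the laws of Lemma~\ref{lem:envelope}(ii), with $\mu_0=1$ and $\tau=0$. The coarse bill tends to $\lambda\epsilon^2>0$. For small $\epsilon>0$, the refined bill tends to
\[
 -w(0)+\tfrac12(1-\epsilon)^2w(0)+\tfrac12(1+\epsilon)^2w\!\left(\frac{T\epsilon}{1+\epsilon}\right)
 =\tfrac12eT\epsilon+O(\epsilon^2).
\]
The ratio is unbounded as $\epsilon\downarrow0$.
\end{proof}

The infinite value has a simple source. When $\vartheta\geq1$, an institution trading alone can use carryover to execute a known target at zero or negative cost. The coarse bill can then be negligible beside the loss.

\subsection{Sharp constants across environments}
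Dividing all five coefficients and all activation costs by $\lambda$ leaves positions, cost ratios, $\vartheta$, and the sign of $e$ unchanged. We may therefore take $\lambda=1$. For a given $\tau$, write
\[
 u=w(\tau),\qquad J=|w'(\tau)|(T-\tau).
\]
If $\tau\neq t^*$, then $J$ is the upward jump in the slope of $W_\tau$ at $x=1$. Let $n=N/(N-1)$, with $n=1$ in the continuum. For $0<v\leq1$ and $h>0$, define
\begin{align}
 P(u,J)&=\frac{h(1-v)\min\{1-v,\ u(1-v)+Jv\}+vu(1+h)^2}{(h+v)(u+vh)},\label{eq:P}\\
 \gamma(n)&=\max_{0<x<1}\frac{2nx^2(1-x)}{(1+x^2)\{2-n+(2+n)x\}}.\label{eq:gamma}
\end{align}
Appendix~\ref{app:maximum} shows that $\gamma(1)=2/25$ and $\gamma(2)=(\sqrt2-1)/2$.

\begin{lemma}[Withdrawal of helpful supply]\label{lem:helpful}
Let $\lambda=1$ and $2\leq N\leq\infty$.
\begin{enumerate}
\item[(i)] If $\vartheta<1$, then $\cR\leq1$ at $\tau=t^*$, and $\cR\leq P(u,J)$ for $\tau>t^*$.
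\item[(ii)] On $[0,1]$, the function $u\mapsto P(u,u+n-1)$ is monotone on each side of $1-nv$ and equals $1$ at $u=1$. If $1-nv\geq0$, its value there is at most $1+\gamma(n)$, with equality for some $(v,h)$ having $v<1/2$.
\item[(iii)] If $0<u\leq1$ and $u\geq1/(N+1)$, then $P(u,u+n-1)$ is a limit of values of $\cR$ in environments with $K=H=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) At $\tau=t^*$ we have $W_\tau(x)=ux^2$, so \eqref{eq:moment} gives $\cR=u(1+vh)/(u+vh)\leq1$. Let $\tau>t^*$. Then $w'(\tau)<0$, and $W_\tau(x)=ux^2$ for $x\geq1$. For $0<x<1$ we have $\tau-t_\tau(x)\leq(T-\tau)(1/x-1)$. The tangent to $w$ at $\tau$ and the bound $w\leq1$ give
\begin{equation}
 w(t_\tau(x))\leq\min\{1,\ u+J(1/x-1)\}.\label{eq:tangent}
\end{equation}
Substitution in \eqref{eq:ratio} proves the claim.

(ii) When $J=u+n-1$, the minimum in \eqref{eq:P} is $\min\{1-v,u+(n-1)v\}$. On each side of $u=1-nv$, the function is a ratio of affine functions with positive denominator, so it is monotone. By \eqref{eq:moment}, it equals $1$ at $u=1$ and $1+f_n(v,h)$ at $u=1-nv$, where
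\begin{equation}
 f_n(v,h)=\frac{nvh(1-2v-vh)}{(h+v)(1-nv+vh)}.\label{eq:fn}
\end{equation}
This is nonpositive unless $2v+vh<1$. Appendix~\ref{app:maximum} shows that its maximum on that region is $\gamma(n)$.

(iii) Take $K=H=0$, so that $t^*=0$, and let $\eta_0\to\infty$ and $\eta\to0$. Then $w(t)\to1-t$ uniformly on bounded sets, $T\to n$, and $\bar t\to1-1/(N+1)$. With $\tau=\min\{1-u,\bar t\}$, we get $w(\tau)\to u$ and $w(t_\tau(x))\to\min\{1,u+(u+n-1)(1/x-1)\}$ for $0<x<1$. Thus \eqref{eq:tangent} becomes an equality with $J=u+n-1$.
\end{proof}

\begin{theorem}[Sharp bounds on harmful information]\label{thm:sharp}
Under Assumption~\ref{ass:main}, with a continuum of suppliers and any $0\leq\theta<1$,
\begin{align}
 \sup_{\cE:\ e\leq0}\Gamma_\infty(\cE)&=\frac{27}{25},\label{eq:eight}\\
 \sup_{\cE:\ \vartheta\leq\theta}\Gamma_\infty(\cE)&=\max\left\{\frac{27}{25},\ 1+\frac{\theta}{1-\theta+2\sqrt{1-\theta}}\right\},\label{eq:general}\\
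 \sup_{\cE:\ K\geq H/2}\Gamma_\infty(\cE)&=\frac{6+2\sqrt2}{7}.\label{eq:permanent}
\end{align}
The first supremum is approached with $K=H=0$ and the third with $K=H/2$.
\end{theorem}
\begin{proof}
Take $\lambda=1$ and $\vartheta<1$, and note that $T=T_\infty$. We bound $\cR$ separately on the two sides of $t^*$.

\emph{Marginally helpful inventory.} Let $\tau>t^*$. Evaluating the tangent to $w$ at $\tau$ at the point $T$ gives $0<w(T)\leq u-J$. Hence $\cR\leq P(u,u)$. Since $P(0,0)=0$, Lemma~\ref{lem:helpful}(ii) bounds this by $1+\gamma(1)=27/25$. Parts (ii) and (iii) show that the bound is approached with $K=H=0$, where $e<0$ and $\vartheta=0$. Helpful environments have $t^*=0$, so \eqref{eq:eight} follows.

\emph{Marginally costly inventory.} Let $\tau<t^*$ and $\vartheta\leq\theta$. Then $0<w'(\tau)\leq e$, $u\geq w(0)$, and $W_\tau(x)=ux^2$ for $x\leq1$. For $x\geq1$, put $y=\{T-t_\tau(x)\}/(T-\tau)$, which lies in $[1/x,1]$. Since $w'(T)=w'(\tau)-2k(T-\tau)<0$, we have $k(T-\tau)^2\geq J/2$. Therefore
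\[
 w(t_\tau(x))=u+J(1-y)-k(T-\tau)^2(1-y)^2\leq u+\tfrac12J(1-y^2),
\]
and so
\begin{equation}
 W_\tau(x)\leq ux^2+\tfrac12J(x^2-1)_+\qquad(x\geq0).\label{eq:costly}
\end{equation}

We need two bounds on $J$. First, $w'(\tau)\leq b(d-b\tau)/A$ and $T-\tau\leq(d-b\tau)/b$, so $J\leq(d-b\tau)^2/A\leq2(1-u)$. Second, Lemma~\ref{lem:shape} gives
\[
 J\leq eT\leq\frac{H^2}{A}=\frac{2\vartheta w(0)}{1-\vartheta}\leq\frac{2\theta u}{1-\theta}.
\]
With $L=u+J/2$, these bounds give $L\leq1$, $J/2\leq\theta L$, and $u\geq(1-\theta)L$. By \eqref{eq:moment} and \eqref{eq:costly}, the numerator of $\cR$ is at most $(h+v)(u+Lvh)+\tfrac12Jvh(2-v)$. Its denominator is at least $(h+v)(u+Lvh)$. Writing $\omega=\sqrt{1-\theta}$, we obtain
\begin{equation}
 \cR-1\leq\frac{\theta vh(2-v)}{(h+v)(\omega^2+vh)}\leq\frac{\theta}{\omega^2+2\omega}.\label{eq:costlybound}
\end{equation}
The last step follows from the identity
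\[
 (h+v)(\omega^2+vh)=(\omega^2+2\omega)vh(2-v)+h\{(1+\omega)v-\omega\}^2+v(h-\omega)^2.
\]
This proves the upper bound in \eqref{eq:general}.

\emph{Sharpness for costly inventory.} For $\theta>0$ set $K=H/(4\theta)$, and let $H\uparrow1$ and $\eta_0,\eta\downarrow0$. These environments have $\vartheta\leq\theta H\leq\theta$. Along them, $T$, $\bar t$, and $t^*$ all tend to $4\theta$, and $w(t)\to1-\theta\{1-t/(4\theta)\}^2$. At $\tau=0$ it follows that $W_0(x)\to(1-\theta)x^2+\theta(x^2-1)_+$. Both inequalities in \eqref{eq:costlybound} become equalities in the limit when $h=\omega$ and $v=\omega/(1+\omega)$. This completes \eqref{eq:general}.

Finally, $K\geq H/2$ implies $\vartheta\leq H/2<1/2$. At $\theta=1/2$, the right side of \eqref{eq:general} is $1+1/(1+2\sqrt2)=(6+2\sqrt2)/7$, and the environments just constructed have $K=H/2$. This proves \eqref{eq:permanent}.
\end{proof}

The two entries in \eqref{eq:general} cross at $\theta\approx0.206$. Below that level, allowing carryover does not enlarge the worst case. The bounds also do not compound. A chain of refinements is itself a refinement, so the whole chain obeys the same constant.

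\subsection{When every refinement is beneficial}
Call a cost law \emph{safe} for a class of environments if, in each of them, every refinement weakly lowers expenditure under every target law. By Theorem~3 of \citet{Qureshi2026}, this means that $\psi$ is concave on $\R$ in each environment. The argument applies at every $N$: conditional Jensen gives one direction, and revelation of a binary target gives the other. Consider the conditions
\begin{align}
 &x\mapsto x^2F(x^2)\ \text{is convex on }[0,\infty),\label{eq:convex}\\
 &g\mapsto\sqrt g\,F(g)\ \text{is concave on }[0,\infty).\label{eq:concave}
\end{align}
Each is preserved by rescaling costs and by mixing cost laws.

\begin{theorem}[Safe cost laws]\label{thm:laws}
Let $F$ satisfy Assumption~\ref{ass:main}.
\begin{enumerate}
\item[(i)] For each $2\leq N\leq\infty$, the law $F$ is safe for all helpful environments if and only if \eqref{eq:convex} holds.
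\item[(ii)] For $N=\infty$, it is safe for all environments if and only if \eqref{eq:convex} and \eqref{eq:concave} hold. Both conditions are already necessary for the environments with $K=H/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $S(x)=xF(x^2)$. For $\mu>0$, write $q=x\sqrt{2/\eta_N}$ and $\mu=\xi\sqrt{2\eta_N}$. Then \eqref{eq:equilibrium} becomes
\begin{equation}
 m=\sqrt{2/\eta_N}\,S(x),\qquad s\xi=x+\frac{c_N}{\eta_N}S(x).\label{eq:scaled}
\end{equation}

\emph{Sufficiency.} Suppose first that $F$ is smooth on $(0,\infty)$. Let $B=S'(x)\geq a$ and $R=\eta_N+c_NB$. Condition \eqref{eq:convex} says that $xS''\geq-2B$, and \eqref{eq:concave} says that $xS''\leq B$. Differentiation in $\mu$ gives the curvature formulas of \citet{Qureshi2026} in the form
\[
 m'=\frac{sB}{R},\qquad m''=\frac{s^2\eta_N\,xS''(x)}{qR^3},\qquad
 \psi''=Gm''-2rm'-\frac{(d-bm')^2}{A},
\]
where $G=\mu w'(t(\mu))$.

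Suppose $G\leq0$, as is always the case in a helpful environment. Since $d-bt>0$, we have $-G\leq r\mu\leq rqR/s$. Condition \eqref{eq:convex} then gives
\[
 Gm''\leq\frac{2rs\eta_NB}{R^2}\leq2rm'.
\]
Suppose instead that $G>0$ and $N=\infty$. The function $w'$ is affine, with $w'(0)=e$ and $w'(T)<0$. Hence $G\leq e\mu(1-t/T)=e\eta q/s$. Use \eqref{eq:concave}, the bound $es\leq cH^2/A$, and $cB\leq R$ to obtain
\[
 Gm''\leq\frac{es\eta^2B}{R^3}\leq\frac{H^2\eta^2}{AR^2}\leq\frac{(d-bm')^2}{A}.
\]
The last step holds because $d-bm'=(d\eta+brB)/R$ and $d\geq H$. In both cases $\psi''\leq0$. As $\psi$ is continuous and even, with its maximum at zero, it is concave on $\R$.

For general $F$, let $F_\sigma(g)=\E F(g\exp(\sigma Z))$ with $Z$ standard normal. These laws are smooth on $(0,\infty)$, inherit either condition from $F$, and converge uniformly to $F$ as $\sigma\downarrow0$. At each $\mu$, every limit point of their bounded equilibria solves \eqref{eq:equilibrium} for $F$. By uniqueness, $\psi$ is a pointwise limit of concave functions.

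\emph{Necessity of \eqref{eq:convex}.} Take $\lambda=1$, $K=H=0$, $\eta=j$, and $\eta_0=j^2$, and let $j\to\infty$ with $\xi$ fixed. Then $s\to1$ and $c_N/\eta_N\to0$, so \eqref{eq:scaled} gives $x\to\xi$. We have $r\mu m=2\xi S(x)$, while $(d\mu-bm)^2/(2A)\leq4\eta_N\xi^2/A\to0$. The convex functions $\xi\mapsto-\psi(\xi\sqrt{2\eta_N})$ therefore converge to $2\xi^2F(\xi^2)$, which must be convex.

\emph{Necessity of \eqref{eq:concave}.} Take $N=\infty$, $\lambda=\eta_0=1$, and $K=H/2$, and let $H\uparrow1$ with $\eta$ fixed. Then $r\to0$, $s\to3/4$, and $c\to3/8$. Since $s(d\mu-bm)=d\eta q+brm$, the function $-\psi$ converges to a positive multiple of $g=x^2$, where
\[
 \tfrac34\xi=\sqrt g+\frac{3}{8\eta}\sqrt g\,F(g).
\]
Thus $g$ is a convex increasing bijection of $[0,\infty)$ as a function of $\xi$, and its inverse is concave. Multiply the display by $\eta$ and let $\eta\downarrow0$ to obtain \eqref{eq:concave}.
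\end{proof}

For a smooth law with $S'>0$, the two conditions read $-2\leq xS''/S'\leq1$. The lower limit restricts how fast helpful supply decelerates, and the upper limit restricts how fast costly supply accelerates.

\begin{corollary}[Three classes of cost laws]\label{cor:laws}
Let $N=\infty$. Exponential laws are safe for all helpful environments. The log-logistic law $F(g)=g^\alpha/(1+g^\alpha)$, $\alpha>0$, is safe for all helpful environments exactly when $\alpha\leq7/2$, and for all environments exactly when $\alpha\leq1/2$. Every law with a bounded density admits a harmful refinement in some environment with $K=H/2$.
\end{corollary}
\begin{proof}
With $\partial=g\,\mathrm d/\mathrm dg$, the two conditions for a smooth law are $(2\partial^2+3\partial+1)F\geq0$ and $(4\partial^2-1)F\leq0$. For the unit exponential law, the first becomes $\exp(g)\geq1-5g+2g^2$. It holds because the difference is at least $g(6-3g/2+g^2/6)\geq0$. For the log-logistic law, put $y=1-F\in(0,1)$. The conditions become $(2\alpha y-1)^2+\alpha(7-2\alpha)y\geq0$ and $4\alpha^2y(2y-1)\leq1$, which give the stated thresholds. Finally, \eqref{eq:concave} makes $F(g)/\sqrt g$ nonincreasing. A bounded density makes this ratio tend to zero as $g\downarrow0$, which would force $F\equiv0$.
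\end{proof}

\section{The price of portfolio information}\label{sec:portfolio}
In the continuum portfolio game of \citet{Qureshi2026}, a supplier pays one activation cost and may then trade every asset. We need only diagonal execution matrices, for which each asset $i$ has its own environment $\cE_i$. The basket-activation proposition in that paper's Internet Appendix gives a unique equilibrium. It has $t_i=as_i/(\eta_i+c_ia)$, with
\begin{equation}
 a=F\left(\sum_i\frac{\eta_is_i^2M_i^2}{2(\eta_i+c_ia)^2}\right),\qquad
 \cC(\cH)=\sum_i\E\left[\lambda_i(D_i-M_i)^2+M_i^2w_i(t_i)\right].\label{eq:basket}
\end{equation}
Subscripts in this section refer to assets. Execution is \emph{isotropic} when all assets share one environment.

\begin{proposition}[Isotropic and unequal technologies]\label{prop:portfolio}
Under isotropic execution with environment $\cE$, the price of information equals $\Gamma_\infty(\cE)$ in every dimension. In contrast, for each fixed cost law, the ratio $\cC(\cH_1)/\cC(\cH_0)$ is unbounded over two-asset diagonal economies in which both environments are helpful.
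\end{proposition}
\begin{proof}
Under isotropy, \eqref{eq:basket} gives $\cC(\cH)=\lambda\E\|D-M\|^2+\E W(\|M\|)$. Targets on a line reproduce all scalar comparisons. When $\vartheta<1$, the derivation of \eqref{eq:support} holds with norms and inner products, and its last product is nonnegative by Cauchy--Schwarz. The upper bound follows as before.

For the second claim, take $0<\nu<1$ and $\epsilon,\delta>0$, and let
\[
 \cE_1=(1,0,0,1/\epsilon,\epsilon),\qquad \cE_2=(\nu,0,\nu-\nu^3,1,\nu^3).
\]
Both have $e<0$. Let $D_1=\delta$, let $D_2$ equal $0$ or $2$ with equal probability, and compare revelation with no information. We have $s_2=H_2-e_2\geq\nu-\nu^3$ and $c_2\leq\nu^3$. The second asset therefore adds at least $(1-\nu^2)^2M_2^2/(8\nu)$ to the entry cutoff. Its contribution to either bill lies in $[0,2\nu]$ by Lemma~\ref{lem:shape}.

As $\nu\downarrow0$, participation tends to one at $M_2=1$ and $M_2=2$. At $M_2=0$ it does not depend on $\nu$ and is at most $F(s_1^2\delta^2/(2\epsilon))$. Letting $\nu\downarrow0$ and then $\delta\downarrow0$, the ratio of bills tends to
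\[
 \frac12+\frac{w_1(0)}{2w_1(\bar t_1)}.
\]
As $\epsilon\downarrow0$, we have $w_1(0)\to1$ and $0<w_1(\bar t_1)\leq1-\bar t_1\to0$.
\end{proof}

In this example, an asset that costs the institution almost nothing pays for the suppliers' entry. Bad news about it removes the liquidity available for the other asset. The construction uses $K_2=0<H_2$, as the coefficient assumptions allow. It does not address unequal technologies with $K_i\geq H_i/2$ in every asset.

\section{Finite strategic populations}\label{sec:finite}
With finitely many suppliers, $T$ exceeds $T_\infty$, and the inequality $J\leq u$ behind \eqref{eq:eight} can fail. The sharp constant changes as a result.

\begin{theorem}[Sharp bounds at finite size]\label{thm:finite}
Under Assumption~\ref{ass:main}, the symmetric equilibrium with $2\leq N<\infty$ suppliers satisfies
\[
 \sup_{\cE:\ e\leq0}\Gamma_N(\cE)=
 \begin{cases}
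 \sqrt{3/2},&N=2,\\[.3em]
 1+\displaystyle\max_{0<x<1}\frac{2Nx^2(1-x)}{(1+x^2)\{N-2+(3N-2)x\}},&N\geq3.
 \end{cases}
\]
Each supremum is approached with $K=H=0$, and the values converge to $27/25$ as $N\to\infty$.
\end{theorem}
\begin{proof}
The expression for $N\geq3$ is $1+\gamma(n)$. Take $\lambda=1$. Appendix~\ref{app:slope} proves that helpful environments satisfy
\[
 J\leq\min\{2nu,\ u+n-1\}.
\]
The two entries agree at $u_N=1/(N+1)$. By Lemma~\ref{lem:helpful}(i), it suffices to bound $P$, which is nondecreasing in $J$.

For $u\leq u_N$, set $J=2nu$ and drop the first entry of the minimum in \eqref{eq:P}. The result depends on $u$ only through the increasing factor $u/(u+vh)$. It is therefore at most its value at $u_N$, namely
\[
 \bar P=1+\frac{vh\{2n(1-v)-N(h+v)\}}{(h+v)\{1+(N+1)vh\}}.
\]
For $u\geq u_N$, set $J=u+n-1$. Lemma~\ref{lem:helpful}(ii) reduces the maximization to $u=u_N$, $u=1$, and $u=1-nv$ when that point lies between them. In all cases $\cR\leq\max\{\bar P,1+\gamma(n)\}$.

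Put $\delta_N=\frac n2(\sqrt{1+1/N}-1)$ and $Z=(N+1)\delta_N+N$. The inequality $\bar P\leq1+\delta_N$ is equivalent to
\begin{equation}
 2n\leq\left(\frac{\delta_N}{h}+Zh\right)+\left(\frac{\delta_N}{v}+(Z+2n)v\right).\label{eq:amgm}
\end{equation}
From $\delta_N^2+n\delta_N=n^2/(4N)$ and $Nn=N+n$, we get $\delta_NZ=(n/2-\delta_N)^2$ and $\delta_N(Z+2n)=(n/2+\delta_N)^2$. Since $\delta_N<n/2$, the arithmetic--geometric mean inequality proves \eqref{eq:amgm}. Equality holds at $h=\delta_N/(n/2-\delta_N)$ and $v=\delta_N/(n/2+\delta_N)$. Hence
\[
 \Gamma_N(\cE)\leq1+\max\{\delta_N,\gamma(n)\}.
\]

For $N=2$, we have $\delta_2=\sqrt{3/2}-1>(\sqrt2-1)/2=\gamma(2)$. The equality point has $v<1/3$, where the dropped entry of the minimum is inactive at $u_2=1/3$. Lemma~\ref{lem:helpful}(iii) then gives sharpness.

For $N\geq3$, take $x=1/2$ in \eqref{eq:gamma} and use $8N^2-33N+30>0$ to obtain
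\[
 \gamma(n)\geq\frac{2N}{25N-30}>\frac1{4(N-1)}\geq\delta_N.
\]
The equality point in Lemma~\ref{lem:helpful}(ii) has $u=1-nv>1-n/2\geq u_N$, so part (iii) again gives sharpness. Finally, the maximand in \eqref{eq:gamma} converges uniformly as $n\to1$.
\end{proof}

\section{Numerical implications}\label{sec:numerical}
Table~\ref{tab:numbers} sets the four principal comparisons of \citet{Qureshi2026} beside the bounds of Theorem~\ref{thm:sharp}. Each bound covers every prior, refinement, and cost law in that row's environment.

\begin{table}[htbp]\centering\small
\caption{Reported cost increases and continuum upper bounds, in percent of the coarse bill.}\label{tab:numbers}
\begin{tabular}{@{}lrrr@{}}\toprule
Example & $\vartheta$ & Reported increase & Upper bound\\\midrule
Entry onset & 0.445 & 5.381 & 21.8\\
Saturation & 0 & 0.084 & 8.0\\
Smooth, costly inventory & 0.490 & 0.065 & 25.3\\
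Smooth, helpful inventory & 0 & 0.026 & 8.0\\\bottomrule
\end{tabular}
\end{table}

These bounds are sharp over classes of environments, while Theorem~\ref{thm:exact} describes a single one. The onset environment has $\lambda=1$, $K\approx0.4837$, $H\approx0.9516$, and $\eta_0=\eta=0.05$. There $\cR(0,0.4,0.7)\approx1.178$, so its worst loss lies between about $17.8\%$ and $21.8\%$. For finite populations with helpful inventory, the largest losses are approximately $22.5\%$, $13.4\%$, $9.1\%$, and $8.1\%$ at $N=2$, $3$, $10$, and $100$.

\section{Conclusion}\label{sec:conclusion}
When a forecast grows in size, neither participation nor an entrant's position can fall. Those two restrictions determine the least favorable supply response, and with it the largest loss from a public forecast. For a scalar target and a continuum of suppliers, the loss is at most eight percent when inventory is helpful and less than $26.2$ percent when $K\geq H/2$. Two shape conditions on the cost law identify exactly when it vanishes in all environments.

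The results concern risk-neutral suppliers and a fixed trading schedule. At finite size they concern the symmetric equilibrium, and the closed-form constants require helpful inventory. Sharp constants for asymmetric equilibria and for risk-averse suppliers remain open.

\begin{thebibliography}{99}\small
\bibitem[Admati and Pfleiderer(1991)]{AdmatiPfleiderer1991}
A.~R. Admati and P.~Pfleiderer. Sunshine trading and financial market equilibrium. \emph{Review of Financial Studies}, 4:443--481, 1991.
\bibitem[Ba\c{s}ar and Zhu(2011)]{BasarZhu2011}
T.~Ba\c{s}ar and Q.~Zhu. Prices of anarchy, information, and cooperation in differential games. arXiv:1103.2579, 2011.
\bibitem[Blackwell(1953)]{Blackwell1953}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24:265--272, 1953.
\bibitem[Dworczak and Martini(2019)]{DworczakMartini2019}
P.~Dworczak and G.~Martini. The simple economics of optimal persuasion. \emph{Journal of Political Economy}, 127:1993--2048, 2019.
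\bibitem[Einy et~al.(2003)]{EinyEtAl2003}
E.~Einy, D.~Moreno, and B.~Shitovitz. The value of public information in a Cournot duopoly. \emph{Games and Economic Behavior}, 44:272--285, 2003.
\bibitem[Farboodi et~al.(2025)]{FarboodiEtAl2025}
M.~Farboodi, N.~Haghpanah, and A.~Shourideh. Good data and bad data: The welfare effects of price discrimination. arXiv:2502.03641, 2025.
\bibitem[Harks and von Falkenhausen(2013)]{HarksFalkenhausen2013}
T.~Harks and P.~von Falkenhausen. Robust quantitative comparative statics for a multimarket paradox. arXiv:1307.5617, 2013.
\bibitem[Kamenica and Gentzkow(2011)]{KamenicaGentzkow2011}
E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101:2590--2615, 2011.
\bibitem[Kuwahara(2026)]{Kuwahara2026}
K.~Kuwahara. When public information helps consumers. arXiv:2601.04942, 2026.
\bibitem[Nachbar and Xu(2020)]{NachbarXu2020}
J.~Nachbar and H.~Xu. The power of signaling and its intrinsic connection to the price of anarchy. arXiv:2009.12903, 2020.
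\bibitem[Qureshi(2026)]{Qureshi2026}
K.~Qureshi. Trading before a committed rebalance: Public information and optional liquidity supply. arXiv:2611.25762, 2026.
\bibitem[Qureshi and Blanchet(2026)]{QureshiBlanchet2026}
K.~Qureshi and J.~Blanchet. Forecasting index rebalancing with private inventories. arXiv:2612.11507, 2026.
\bibitem[Schlee(1996)]{Schlee1996}
E.~E. Schlee. The value of information about product quality. \emph{RAND Journal of Economics}, 27:803--815, 1996.
\end{thebibliography}

\appendix
\section{The extremal binary target}\label{app:maximum}
\begin{lemma}[A two-variable maximum]
For $1\leq n\leq2$, the function $f_n$ in \eqref{eq:fn} attains its maximum on $\{v,h>0:2v+vh<1\}$, and that maximum is $\gamma(n)$. Moreover, $\gamma(1)=2/25$ and $\gamma(2)=(\sqrt2-1)/2$.
\end{lemma}
\begin{proof}
Put $p=vh$, $X=1-2v-p$, $Y=p+v^2$, and $Z=1-nv+p$. Then $f_n=nvpX/(YZ)$ is positive on the open triangle $v,p,X>0$. There $Z\geq X+2p$ and $Y\geq\max\{p,2v\sqrt p\}$, so
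\[
 f_n\leq n\min\left\{v,\ \frac{\sqrt p}{2},\ \frac{vX}{2p}\right\}.
\]
Thus $f_n$ tends to zero at the boundary and has an interior maximum. At that point, differentiating $\log f_n$ in $p$ and in $v$ gives
\[
 \frac1X+\frac1Z=\frac{v^2}{pY},\qquad \frac2X-\frac nZ=\frac{p-v^2}{vY}.
\]
Dividing the second equation by the first yields
\[
 \frac{2-n+(2+n)vh}{2-(2+n)v}=\frac{h(h-v)}{v}.
\]
This simplifies to $v=2h^2/\Delta$, where $\Delta=2-n+2h+(2+n)h^2$. Along that curve,
\begin{gather*}
 \Delta X=(1-h^2)(2-n+2h),\qquad \Delta Z=(1+h^2)(2-n+2h),\\
 \Delta(h+v)=h(1+h)\{2-n+(2+n)h\}.
\end{gather*}
The curve therefore lies in the region exactly when $0<h<1$, and on it $f_n$ is the maximand of \eqref{eq:gamma} at $x=h$. Since the curve contains the maximizer, the two maxima agree.

For $n=1$, the identity
\[
 (1+h^2)(1+3h)-25h^2(1-h)=(2h-1)^2(7h+1)
\]
gives $\gamma(1)=2/25$, attained at $h=1/2$ and $v=2/11$. For $n=2$, the maximand is $h(1-h)/(1+h^2)$, whose maximum is $(\sqrt2-1)/2$ at $h=\sqrt2-1$.
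\end{proof}

Multiplying the states $1-v=9/11$ and $1+h=3/2$ by $22$ gives the target in the introduction.

\section{Slope bounds at finite size}\label{app:slope}
\begin{lemma}[Largest slope jump]
Let $e\leq0$, $2\leq N<\infty$, and $n=N/(N-1)$. For every $\tau\in[0,\bar t]$, the quantities $u=w(\tau)$ and $J=-w'(\tau)(T-\tau)$ satisfy $J\leq2nu$ and $J\leq u+(n-1)\lambda$.
\end{lemma}
\begin{proof}
On $[0,T]$, the function $J-u$ has derivative $2k(T-\tau)\geq0$, and $u$ decreases. Both $J-u$ and $J-2nu$ are therefore nondecreasing in $\tau$. It suffices to prove the inequalities at $\tau=s/(c+b/N)$, which lies in $(\bar t,T_\infty)$. They are homogeneous in the execution coefficients, so we now normalize $b=1$ and leave $\lambda$ free.

Put
\[
 \alpha=\frac\tau N>0,\qquad \zeta=\frac{d-\tau}{A}>0,\qquad \beta=-w'(\tau)=r-\zeta>0,\qquad \sigma=1-\zeta.
\]
Since $r\leq b=1$, we have $\beta\leq\sigma\leq1$. The equation defining $\tau$ gives
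\[
 \lambda=\tau+\alpha+\zeta=(N+1)\alpha+\zeta,\qquad A\zeta=\lambda+r-\tau=\alpha+\beta+2\zeta.
\]
Using $r\leq1$ and $\beta\leq\sigma$, we obtain
\begin{equation}
 u=\lambda-r\tau-\tfrac12A\zeta^2\geq\alpha\sigma+\tfrac12\zeta(\alpha+\sigma).\label{eq:ulower}
\end{equation}
Next, $c_N=1/n-1/A$ and $T-\tau=2\alpha/c_N$. Also $(A-n)\zeta\geq\alpha+\beta$, because $n\leq2$. Hence
\begin{equation}
 J=2n\alpha\beta\left(1+\frac{n}{A-n}\right)
 \leq2n\left(\alpha\beta+\frac{n\zeta\alpha\beta}{\alpha+\beta}\right)
 \leq2n\left(\alpha\sigma+\frac{n\zeta\alpha\sigma}{\alpha+\sigma}\right).\label{eq:Jupper}
\end{equation}
Since $n\leq2$ and $4\alpha\sigma\leq(\alpha+\sigma)^2$, comparison with \eqref{eq:ulower} gives $J\leq2nu$.

The second inequality is equivalent to $\lambda+(N-1)(u-J)\geq0$. Use \eqref{eq:ulower}, \eqref{eq:Jupper}, $(N-1)n=N$, and then $1\geq\sigma$ and $Nn=N+n$:
\begin{align*}
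 \frac{\lambda+(N-1)(u-J)}{\zeta}
 &\geq(N+1)\alpha+1+\frac{(N-1)(\alpha+\sigma)}2-\frac{2Nn\alpha\sigma}{\alpha+\sigma}\\
 &\geq\frac{(3N+1)\alpha^2+(N+1)\sigma^2-(4n-2)\alpha\sigma}{2(\alpha+\sigma)}.
\end{align*}
The last numerator is at least $7\alpha^2+3\sigma^2-6\alpha\sigma\geq0$.
\end{proof}

\end{document}
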